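# ON EQUIVALENCE OF MARKOV PROPERTIES UNDER POSITIVITY OF MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov properties over a finite undirected graph are compared for systems of random variables whose marginals of dimension at most $r$ are positive. For every $r\ge 1$, the local and global properties coincide on this class if and only if the $r$-core of the graph has no induced subgraph consisting of two disjoint edges. The case $r=1$ is a theorem of Matúš. The conditional independences implied by the local property on this class are determined and represented by one finite-valued system. The same is done for positive clique marginals. For every $r$ we also find the graphs on which the pairwise property implies the other two and, for finite-valued systems, those on which the local property implies factorization.

MARKOV RANDOM FIELDS, MARKOV PROPERTIES, CONDITIONAL INDEPENDENCE, POSITIVE MARGINALS, CORE OF A GRAPH

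**1. Introduction.** Two classical results say when the local Markov property implies the global one. If the joint density is positive, the implication holds on every graph [see Besag (1974) for the Hammersley–Clifford theorem, and Pearl and Paz (1987)]. If nothing is assumed about the distribution, it holds exactly on the graphs with no induced pair of disjoint edges [Matúš (1992)].

Positivity has been relaxed to various conditions on the joint support, both for factorization [Moussouris (1974), Kahle and Sullivant (2024)] and for the intersection rule of conditional independence [Fink (2011), Peters (2015)]. Without such conditions, the global property implies factorization exactly on chordal graphs [Geiger, Meek and Sturmfels (2006)]. Positive clique marginals were considered by Kahle, Rauh and Sullivant (2014), who asked when the moves given by global Markov statements connect contingency tables.

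We determine what happens between the two classical results. Call a system *$r$-positive* if each of its marginals of dimension at most $r$ has the same null sets as the product of the corresponding one-dimensional marginals. Every system is 1-positive, and $n$ variables with a positive joint density are $n$-positive. Our main result, Proposition 3, states that the local and global properties coincide for all $r$-positive systems precisely when the $r$-core of the graph satisfies the condition of Matúš. Since the $n$-core is empty, this contains both results above. It follows from a complete description of the implied conditional independences [Propositions 1 and 2], which covers positive clique marginals as well. Propositions 4 and 5 treat the pairwise property and factorization.

The implications between Markov properties are proved for arbitrary state spaces. The main work is in the counterexamples. Those of Matúš repeat one variable at several vertices, so they are not even 2-positive. We embed such examples into larger supports with positive marginals, preserving the local property.

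**2. Graph-theoretic preliminaries.** We use the notation of Matúš (1992). Thus $G=(N,E)$ is a simple graph with $n$ vertices, elements are identified with singletons, and juxtaposition denotes union. For $I\subset N$, the graph $G_I$ is the induced subgraph, $\partial I$ is the set of vertices outside $I$ with a neighbour in $I$, and $\bar I=I\cup\partial I$. The set $\mathcal R(N)$ consists of the symbols $(ij|K)$, where $ij$ is a two-element set and $K\subset N-ij$. Its subsets $\mathcal K_g(G)$, $\mathcal K_l(G)$, $\mathcal K_p(G)$ are given, respectively, by the conditions

$$K\text{ separates }i\text{ from }j;\qquad \partial i\subset K\text{ or }\partial j\subset K;\qquad ij\notin E\text{ and }K=N-ij.$$

A graph belongs to $\mathcal G_\square$ if no four vertices induce exactly two disjoint edges. The graph without vertices is included. A graph belongs to $\mathcal G_{<\triangle}$ if each vertex is nonadjacent to at most one other vertex.

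A *complex* is a family $\mathcal D$ of subsets of $N$ that contains the singletons and is closed under taking subsets. Consider the sets $W\subset N$ such that

$$\bar v\cap W\notin\mathcal D\quad\text{for all }v\in W.\tag{1}$$

Their union $C$ again satisfies (1). We call it the *core* of $G$ with respect to $\mathcal D$, and we put
$$U_v=\partial v\cap C,\qquad v\in N.$$
The complex is *regular* for $G$ if no $U_v$ with $v\in C$ is a proper subset of a member of $\mathcal D$ contained in $C$. It is *slack* for $G$ if no $U_v$ with $v\in C$ belongs to $\mathcal D$. Slack complexes are regular.

Our two main examples are the following.

* The complex $\mathcal D_r$, $r\geq 1$, consists of all sets with at most $r$ elements. Here $C$ is the *$r$-core* [Seidman (1983)], the largest set inducing a subgraph with all degrees at least $r$. We have $|U_v|\ge r$ for $v\in C$ and, by maximality, $|U_v|<r$ for $v\notin C$. In particular, $\mathcal D_r$ is regular for every graph.
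* The *clique complex* consists of all complete sets of $G$. It is slack, since $\bar v\cap C$ is complete whenever $U_v$ is.

LEMMA 1. The vertices of $N-C$ have an ordering $v_1,\dots,v_m$ such that $\bar v_t-v_1\cdots v_{t-1}\in\mathcal D$ for every $t$.

PROOF. A set $W$ properly containing $C$ violates (1) at some $v\in W$. This vertex is outside $C$, because $\bar v\cap C\subset\bar v\cap W\in\mathcal D$. Start with $W=N$ and delete such vertices one at a time. Q.E.D.

Let $\mathcal K(G,\mathcal D)$ be the set of those $(ij|K)\in\mathcal K_g(G)$ for which the component of $i$ or the component of $j$ in $G_{N-K}$ contains no edge of $G_C$. For $\mathcal D_1$, every edge of $G$ is an edge of $G_C$, so $\mathcal K(G,\mathcal D_1)=\mathcal K_l(G)$.

LEMMA 2. $\mathcal K(G,\mathcal D)=\mathcal K_g(G)$ if and only if $G_C\in\mathcal G_\square$.

PROOF. If $(ij|K)\in\mathcal K_g(G)-\mathcal K(G,\mathcal D)$, two edges of $G_C$ lie in different components of $G_{N-K}$. Their ends induce the forbidden subgraph. Conversely, if $ijkl\subset C$ induces just the disjoint edges $ik$ and $jl$, then $(ij|N-ijkl)\in\mathcal K_g(G)-\mathcal K(G,\mathcal D)$. Q.E.D.

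**3. Conditional independence.** Let $\xi=(\xi_v)_{v\in N}$ be a system of random variables with values in arbitrary measurable spaces. Denote the law of $\xi_I$ by $P_I$, put $P=P_N$, and write $\sim$ for mutual absolute continuity. The relation $\sim$ is preserved by marginals and by products of probability measures.

We write $\xi:I\perp J|K$ for conditional independence, abbreviated to $\xi:I\perp J|\bullet$ when $K=N-IJ$. We freely use symmetry and the rule
$$\xi:I\perp JK|L\quad\Leftrightarrow\quad \xi:I\perp J|KL\ \text{ and }\ \xi:I\perp K|L\tag{2}$$
[Dawid (1979)]. The set of $(ij|K)\in\mathcal R(N)$ with $\xi:i\perp j|K$ is denoted by $[\xi]$. It determines all conditional independences among disjoint subsystems [Matúš (1992), Lemma 3].

The system is *locally Markov* if $\xi:v\perp N-\bar v|\partial v$ for all $v$. It is *globally Markov* if $\xi:I\perp J|K$ for all disjoint $I,J,K$ such that $K$ separates $I$ from $J$. These properties are equivalent to $\mathcal K_l(G)\subset[\xi]$ and $\mathcal K_g(G)\subset[\xi]$, respectively [ibid., Section 4]. The system is *pairwise Markov* if $\mathcal K_p(G)\subset[\xi]$.

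DEFINITION. The system $\xi$ is *$\mathcal D$-positive* if $P_F\sim\bigotimes_{v\in F}P_v$ for every $F\in\mathcal D$. A vertex $v$ is *free* if $P\sim P_v\otimes P_{N-v}$.

Thus $r$-positive means $\mathcal D_r$-positive. For discrete variables, once values of probability zero are discarded, $\mathcal D$-positivity says that the marginal tables indexed by $\mathcal D$ have no zeros.

LEMMA 3. Let $S\subset N-v$. If $\xi:v\perp N-vS|S$ and $P_{vS}\sim P_v\otimes P_S$, then $v$ is free.

PROOF. Let $\rho>0$ be a density of $P_v\otimes P_S$ with respect to $P_{vS}$. Take bounded measurable $a=a(\xi_v)$ and $b=b(\xi_{N-v})$. By the conditional independence, $\tilde b=\mathbb E(b|\xi_S)$ equals $\mathbb E(b|\xi_{vS})$. Hence
$$\mathbb E\big(\rho(\xi_{vS})\,ab\big)=\mathbb E\big(\rho(\xi_{vS})\,a\tilde b\big)=\mathbb Ea\;\mathbb E\tilde b=\mathbb Ea\;\mathbb Eb .$$
So $\rho$ is also a positive density of $P_v\otimes P_{N-v}$ with respect to $P$. Q.E.D.

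LEMMA 4. If $\xi$ is $\mathcal D$-positive and locally Markov, then every vertex outside $C$ is free, and $P\sim P_C\otimes\bigotimes_{u\notin C}P_u$.

PROOF. Use the ordering of Lemma 1. Let $D=v_1\cdots v_{t-1}$ and $v=v_t$, and assume inductively that
$$P\sim P_{N-D}\otimes\bigotimes_{u\in D}P_u.\tag{3}$$
Pass to the marginals on $\bar v$. Since $\bar v-D\in\mathcal D$, we get $P_{\bar v}\sim\bigotimes_{u\in\bar v}P_u$, and hence $P_{\bar v}\sim P_v\otimes P_{\partial v}$. By Lemma 3, $P\sim P_v\otimes P_{N-v}$. Together with the marginal of (3) on $N-v$, this gives (3) for $Dv$. Q.E.D.

The next lemma is a version of the familiar intersection rule.

LEMMA 5. Let $A$, $B$, $u$ be disjoint and let $u$ be free. If $\xi:A\perp B|\bullet$ and $\xi:u\perp B|\bullet$, then $\xi:Au\perp B|\bullet$.

PROOF. Put $W=N-ABu$ and let $b=b(\xi_B)$ be bounded. By the assumptions, $\mathbb E(b|\xi_{AuW})$ has bounded versions $\alpha(\xi_u,\xi_W)$ and $\beta(\xi_A,\xi_W)$. As $u$ is free, $\alpha=\beta$ almost everywhere with respect to $P_u\otimes P_{N-u}$. Fubini's theorem gives $\beta(\xi_A,\xi_W)=\int\alpha(x,\xi_W)P_u(dx)$ almost surely. The right-hand side depends on $\xi_W$ alone. Q.E.D.

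**4. Supports with positive marginals.** In this section $C\neq\emptyset$ and $M$ is a set of disjoint edges of $G_C$. The edges of $M$, together with the vertices of $C$ not covered by them, partition $C$ into *blocks*. Put
$$\Omega_0=\{x\in\{0,1\}^C;\ x_a=x_b\text{ for all }ab\in M\}.$$
Given alphabets $X_v$, we write $X_I=\prod_{v\in I}X_v$ and call the elements of $X_C$ *words*.

LEMMA 6. Let $\mathcal D$ be regular. There are at most countable alphabets $X_v\supset\{0,1\}$, $v\in C$, and a finite or infinite sequence $\Omega_0,\Omega_1,\dots$ of finite sets of words, starting with the set above, such that:

(a) each $\Omega_s$ is a Cartesian product over the blocks;

(b) for each $v\in C$, words from sets with different indices never agree on $U_v$;

(c) if $F\in\mathcal D$ and $F\subset C$, every element of $X_F$ extends to a word of some $\Omega_s$.

If $\mathcal D=\mathcal D_r$ or $\mathcal D$ is slack, the alphabets can be taken finite.

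PROOF. *The complex $\mathcal D_r$.* We modify the polynomial codes of Reed and Solomon (1960). In a sufficiently large finite field $\mathbb F$ choose the following points, all distinct: a set $T_v$ of $r$ points for every $v\in C$, a point $\sigma_v$ for every one-element block $v$, and three points $\sigma^0_{ab},\sigma^1_{ab},\sigma^*_{ab}$ for every $ab\in M$. Fix an order $(a,b)$ of the ends of each edge of $M$, and put
$$X_v=\{0,1\}\cup\big(T_v\times(\mathbb F-\{0\})\big).$$

To every $x\in X_F$, $F\subset C$, we attach equations for an unknown polynomial $f$ over $\mathbb F$ of degree less than $r$:

* A symbol $x_v=(t,\alpha)$ gives $f(t)=\alpha$.
* A symbol $x_v\in\{0,1\}$ at a one-element block gives $f(\sigma_v)=0$.
* For an ordered edge $(a,b)$ of $M$ and $y\in\{0,1\}$, the symbol $x_a=y$ gives $f(\sigma^y_{ab})=0$, and the symbol $x_b=y$ gives $f(\sigma^{1-y}_{ab})=0$.
* If this edge lies in $F$ and $\{x_a,x_b\}=\{0,1\}$, the equations of $x_a$ and $x_b$ coincide. In that case we add $f(\sigma^*_{ab})=1$.

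The equations of $x$ prescribe the values of $f$ at exactly $|F|$ distinct points. They include the equations of every restriction of $x$.

Let $\Omega_f$ be the set of words whose equations are satisfied by $f$. The zero polynomial gives exactly $\Omega_0$. Every equation comes from a single block, so (a) holds. The equations attached to any $r$ coordinates determine $f$, and $|U_v|\ge r$ for $v\in C$. This proves (b).

For (c), let $x\in X_F$ with $|F|\le r$, and choose by interpolation a solution $f$ of its equations. If $f=0$, all symbols of $x$ lie in $\{0,1\}$ and they agree along the edges of $M$ inside $F$. So $x$ extends to a word of $\Omega_0$. If $f\ne0$, then $f$ has fewer than $r$ roots. For each $v\in C-F$ choose $t\in T_v$ with $f(t)\neq0$ and put $x_v=(t,f(t))$. The resulting word lies in $\Omega_f$.

*Slack complexes.* By Erdős (1963), there is a finite tournament $\Gamma$ in which, for any set of at most $n$ vertices, some vertex beats all of them. Let $\Phi$ be the set of pairs $\varphi=(F,c)$ with $F\in\mathcal D$, $F\subset C$ and $c\in\Gamma^F$. Put $X_v=\{0,1\}\cup\Phi$. For $\varphi=(F,c)$ choose $\gamma(\varphi)\in\Gamma$ beating all $c_u$, $u\in F$, and choose $\gamma(0),\gamma(1)\in\Gamma$ arbitrarily. Besides $\Omega_0$ take the sets
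$$\Omega_\varphi=\{x\in X_C;\ \gamma(x_u)=c_u\text{ for }u\in F,\ \ x_u=\varphi\text{ for }u\in C-F\}.$$
Property (a) is clear. For (c), take $c_u=\gamma(x_u)$.

For (b), let $x\in\Omega_\varphi$ agree on $U_v$ with a word $x'$. Since $U_v\notin\mathcal D$, there is $u\in U_v-F$, and then $x'_u=\varphi$. Hence $x'\notin\Omega_0$. Suppose $x'\in\Omega_{\varphi'}$ with $\varphi'=(F',c')\ne\varphi$. Then $u\in F'$ and $c'_u=\gamma(\varphi)$, so $\gamma(\varphi')$ beats $\gamma(\varphi)$. By symmetry $\gamma(\varphi)$ also beats $\gamma(\varphi')$, which is impossible.

*Arbitrary regular complexes.* Put $X_v=\{0,1,2,\dots\}$ and enumerate the pairs $(F,y)$ with $F\in\mathcal D$, $F\subset C$ and $y\in X_F$. Starting with the words of $\Omega_0$, treat these pairs in turn. If no word chosen so far extends $y$, extend it by a symbol that occurs in none of those words, and let the new word alone form the next $\Omega_s$. Then (a) and (c) hold. If the new word agreed with an earlier one on $U_v$, $v\in C$, we would have $U_v\subset F$. Regularity would give $U_v=F$, so the earlier word would extend $y$. This contradiction proves (b). Q.E.D.

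We now put weights on these supports. Let $X_v=\{0,1\}$ for $v\notin C$, and let $\delta$ be the Kronecker symbol. Call a positive function $g$ on $\Omega_0$ *admissible* if, for each $v\in C$, it can be written on $\Omega_0$ as a function of $x_{C-v}$ or as a function of $x_{vU_v}$. For such a $g$, a set $H\subset E$ and $\varepsilon\ge0$, define a distribution on $X_N$ by
$$p_\varepsilon(x)\ \propto\ \theta(x_C)\prod_{uv\in H}2^{\delta(x_u,x_v)},\qquad
\theta=\begin{cases}g&\text{on }\Omega_0,\\ \varepsilon2^{-s}/|\Omega_s|&\text{on }\Omega_s,\ s\ge1,\\ 0&\text{elsewhere.}\end{cases}\tag{4}$$
Empty sets $\Omega_s$ are omitted, and the others are disjoint by (b).

LEMMA 7. For $\varepsilon>0$ the distribution $p_\varepsilon$ is $\mathcal D$-positive and locally Markov. As $\varepsilon\to0$, it tends to $p_0$ in total variation.

PROOF. The support is $(\bigcup_s\Omega_s)\times\{0,1\}^{N-C}$, so (c) gives $\mathcal D$-positivity. The product over $H$ is bounded, which gives the convergence.

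For the local property at $v$, fix $x_{\partial v}$. We must write $p_\varepsilon$ as a function of $x_v$ times a function of $x_{N-\bar v}$. The product over $H$ has this form, and so does $\theta$ if $v\notin C$. If $v\in C$, then by (b) at most one $\Omega_s$ is compatible with $x_{U_v}$. So $\theta$ is either a constant multiple of the indicator of this $\Omega_s$, or $g$ times the indicator of $\Omega_0$. The indicator has the required form by (a), since the block of $v$ lies in $\bar v$. The factor $g$ has it by admissibility. Q.E.D.

**5. The Markov properties.** We first determine the consequences of the local property.

PROPOSITION 1. Let $\mathcal D$ be any complex, and let $\xi$ be $\mathcal D$-positive and locally Markov. Then $\xi:A\perp N-\bar A|\partial A$ for every $A\subset N$ containing no edge of $G_C$. Consequently, $\mathcal K(G,\mathcal D)\subset[\xi]$.

PROOF. Put $B=N-\bar A$, $I=A\cap C$ and $S=N-IB$. Each $v\in I$ has $\partial v\subset S$, so the local property gives $\xi:v\perp(I-v)B|S$. By (2), $\xi:v\perp B|JS$ for every $J\subset I-v$. Adding the vertices of $I$ one at a time and applying (2), we obtain $\xi:I\perp B|\bullet$.

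Each $u\in A-C$ satisfies $\xi:u\perp B|\bullet$ by the local property, and it is free by Lemma 4. Adding these vertices by Lemma 5 gives $\xi:A\perp B|\bullet$. This is the first assertion.

Now let $(ij|K)\in\mathcal K(G,\mathcal D)$, and suppose that the component $A$ of $i$ in $G_{N-K}$ contains no edge of $G_C$. Then $\partial A\subset K$, while $j$ and $K-\partial A$ lie in $N-\bar A$. The first assertion and (2) give $\xi:i\perp j|K$. Q.E.D.

PROPOSITION 2. If $\mathcal D$ is regular for $G$, there is a discrete, $\mathcal D$-positive, locally Markov system $\xi$ with $[\xi]=\mathcal K(G,\mathcal D)$. It can be taken finite-valued if $\mathcal D=\mathcal D_r$ or $\mathcal D$ is slack.

PROOF. As in Matúš (1992), Section 5, we compose independent discrete systems $\xi^1,\dots,\xi^m$ by putting $\xi_v=(\xi^1_v,\dots,\xi^m_v)$. Then $[\xi]=\bigcap_t[\xi^t]$, and both $\mathcal D$-positivity and the local property are inherited. In view of Proposition 1, it suffices to find, for each $(ij|K)\notin\mathcal K(G,\mathcal D)$, a system of the required kind in which $i\perp j|K$ fails.

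Suppose first that a path of length $\ell$ joins $i$ to $j$ outside $K$. Take the positive distribution on $\{0,1\}^N$ proportional to the product of $2^{\delta(x_u,x_v)}$ over the edges of the path. It is locally Markov. The variables on the path are independent of $\xi_K$ and form a symmetric binary Markov chain that changes its state with probability $1/3$. So $\xi_i$ and $\xi_j$ have correlation $3^{-\ell}\neq0$ given $\xi_K$.

Otherwise, $i$ and $j$ lie in different components of $G_{N-K}$, and these contain edges $aa'$ and $bb'$ of $G_C$, respectively. In the first component take a shortest path from $i$ to $\{a,a'\}$, possibly of length zero. We may assume that it ends at $a$, and then it avoids $a'$. In the same way take a path from $j$ to $b$ avoiding $b'$.

Apply (4) with $M=\{aa',bb'\}$, with $H$ the set of edges of the two paths, and with
$$g(x)=2^{\delta(x_a,x_b)}.$$
This function is admissible, because on $\Omega_0$ it also equals $2^{\delta(x_{a'},x_{b'})}$. Under $p_0$, the variables along $i,\dots,a,b,\dots,j$ form a Markov chain as above, independent of $\xi_K$. Hence the identity
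$$p(x_{ijK})\,p(x_K)=p(x_{iK})\,p(x_{jK})$$
between marginal probabilities fails for $p=p_0$ at some $x$. By Lemma 7 it fails for $p_\varepsilon$ when $\varepsilon>0$ is small, and $p_\varepsilon$ is $\mathcal D$-positive and locally Markov. The claim about finiteness follows from Lemma 6. Q.E.D.

PROPOSITION 3. Let $r\ge1$. The local and global Markov properties with respect to $G$ coincide for all $r$-positive systems if and only if the $r$-core of $G$ induces a graph in $\mathcal G_\square$.

More generally, if $\mathcal D$ is regular for $G$, they coincide for all $\mathcal D$-positive systems if and only if $G_C\in\mathcal G_\square$. For $\mathcal D_r$ and for slack complexes, including the clique complex, the criterion is the same when only finite-valued systems are considered.

PROOF. If $G_C\in\mathcal G_\square$, Lemma 2 and Proposition 1 give $\mathcal K_g(G)\subset[\xi]$ for every $\mathcal D$-positive, locally Markov $\xi$. Otherwise, Lemma 2 shows that the system of Proposition 2 is not globally Markov. Q.E.D.

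COROLLARY. The local property implies the global one for 2-positive systems on forests and for 6-positive systems on planar graphs. For $n\ge4$, the least $r$ that suffices for all graphs with $n$ vertices is $n-2$.

PROOF. The 2-core of a forest and the 6-core of a planar graph are empty. A vertex of the $(n-2)$-core is nonadjacent to at most one other vertex, so this core induces a graph in $\mathcal G_\square$. The complete graph with the edges of one 4-cycle removed is its own $(n-3)$-core and does not belong to $\mathcal G_\square$. Q.E.D.

For the pairwise property, positive marginals give no additional independence until $r$ reaches $n-1$.

PROPOSITION 4. If $1\le r\le n-2$, there is a finite-valued $r$-positive system with $[\xi]=\mathcal K_p(G)$. For any $r\ge1$, the pairwise and local properties coincide for all $r$-positive systems if and only if $r\ge n-1$ or $G\in\mathcal G_{<\triangle}$. In these cases they also coincide with the global property.

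PROOF. Let $r\le n-2$. By composition, it suffices to violate each $(ij|K)\notin\mathcal K_p(G)$ by a finite-valued, $r$-positive, pairwise Markov system. If $ij\in E$, take the distribution on $\{0,1\}^N$ proportional to $2^{\delta(x_i,x_j)}$.

If $ij\notin E$, then $|K|\le n-3$. Choose distinct points $t_v$, $v\in N$, in a finite field. Put $\xi_v=f(t_v)$, where $f$ is a random polynomial of degree less than $n-2$. If all such polynomials have positive probability, $\xi$ is $(n-2)$-positive. It is also pairwise Markov, since any $n-2$ variables determine the others. When $f$ is uniform on the two polynomials $0$ and $\prod_{k\in K}(t-t_k)$, the statement $i\perp j|K$ fails. It therefore fails for nearby positive laws of $f$. This proves the first assertion.

By Lemma 2 and the Corollary of Matúš (1992), $\mathcal K_l(G)=\mathcal K_p(G)$ exactly when $G\in\mathcal G_{<\triangle}$, and on these graphs the three properties always coincide. This settles the case $r\le n-2$.

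It remains to consider a pairwise Markov, $(n-1)$-positive system on a graph with a nonedge $ij$. By Lemma 3 with $S=N-ij$, the vertex $i$ is free. Thus $P\sim P_i\otimes P_{N-i}\sim\bigotimes_vP_v$, and all vertices are free. Repeated use of Lemma 5 gives the local property. Proposition 3 with $r=n$ then gives the global one. Q.E.D.

**6. Factorization.** In this section all systems are finite-valued. A distribution *factorizes* if $p(x)=\prod_Q\psi_Q(x_Q)$, where $Q$ runs over the complete sets of $G$ and $\psi_Q\ge0$. Factorizing distributions are globally Markov, and on chordal graphs the converse holds without positivity [Lauritzen (1996), Propositions 3.8 and 3.19].

Call a family of configurations $z^e\in X_N$, $e\in\{0,1\}^3$, a *cube* if for every complete set $Q$ there is an index $t$ such that $z^e_Q$ does not depend on $e_t$.

LEMMA 8. If $p(z^e)=\kappa\,2^{e_1e_2e_3}$ on a cube, with $\kappa>0$, then $p$ is not a limit of factorizing distributions.

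PROOF. Changing $e_t$ changes the parity of $e_1+e_2+e_3$. So the product of $\psi_Q(z^e_Q)$ over even $e$ equals the product over odd $e$. Factorizing distributions and their limits therefore satisfy $\prod_{e\text{ even}}p(z^e)=\prod_{e\text{ odd}}p(z^e)$. For the given $p$, the two sides are $\kappa^4$ and $2\kappa^4$. Q.E.D.

PROPOSITION 5. Let $r\geq 1$ and let $C$ be the $r$-core of $G$. All finite-valued, $r$-positive, locally Markov systems factorize if and only if the following conditions hold:

(i) $G_C$ belongs to $\mathcal G_\square$ and has no chordless cycle of length four or five;

(ii) $U_v$ is complete for every $v\notin C$;

(iii) $|U_v\cup U_w|\le r$ for every edge $vw$ with both ends outside $C$.

If one of them fails, the law of some such system is not even a limit of factorizing distributions.

PROOF. *Sufficiency.* Discard values of probability zero and put $D=N-C$. By Lemma 4, the support of $p$ is $\Omega\times X_D$, where $\Omega$ is the support of $\xi_C$. We apply Möbius inversion as in Grimmett (1973), but only in the coordinates of $D$.

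Fix $o\in X_D$. For $x$ in the support and $R\subset D$, let $x^R$ agree with $x$ on $CR$ and with $o$ elsewhere. Then
$$\log p(x)=\sum_{Q\subset D}\phi_Q(x),\qquad \phi_Q(x)=\sum_{R\subset Q}(-1)^{|Q-R|}\log p(x^R).$$
For $v\in Q$, pairing the terms gives
$$\phi_Q(x)=\sum_{R\subset Q-v}(-1)^{|Q-R|-1}\log\frac{p(x^{Rv})}{p(x^R)} .$$
By the local property, each ratio is a fixed function of $x_v$ and $x^R_{\partial v}$. If some $w\in Q-v$ is nonadjacent to $v$, the terms for $R$ and $Rw$ cancel, and $\phi_Q=0$.

Let $Q$ be complete and nonempty, and fix $x_Q$. The last formula shows that, for each $v\in Q$, the function $\phi_Q$ on $\Omega$ is determined by $x_{U_v}$. Now a function on $\Omega$ determined by $x_U$ and also by $x_{U'}$, where $|U\cup U'|\le r$, is determined by $x_{U\cap U'}$. Indeed, if two words of $\Omega$ agree on $U\cap U'$, then by $r$-positivity a third word agrees with the first on $U$ and with the second on $U'$.

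Apply this observation successively to the sets $U_v$, $v\in Q$. By (iii), the union at each step has at most $r$ elements. Hence $\phi_Q$ depends only on the coordinates in $Q\cup\bigcap_{v\in Q}U_v$, and this set is complete by (ii). Extend $\phi_Q$ to $X_N$ as a real function of those coordinates. Then
$$p(x)=p(x_C,o)\prod_{Q\neq\emptyset}\exp\phi_Q(x)$$
everywhere, since both sides vanish off the support.

By (i) and Proposition 3, $\xi$ is globally Markov. The conditional law of $\xi_C$ given $\xi_D=o$ is therefore globally Markov with respect to $G_C$. This graph is chordal by (i), because a chordless cycle of length at least six contains an induced pair of disjoint edges. So $p(x_C,o)$ factorizes over $G_C$, and $p$ factorizes over $G$.

*Necessity of (i).* If $G_C\notin\mathcal G_\square$, use Proposition 3 and the fact that the global property is preserved by limits.

Suppose $G_C$ has a chordless cycle of length four or five. Divide it into three arcs $Z_1,Z_2,Z_3$ of one or two vertices each, and let $M$ consist of the two-vertex arcs. For $x\in\Omega_0$ let $y_t$ be the common value of $x$ on $Z_t$, and put $g=2^{y_1y_2y_3}$. If $v$ alone forms an arc, both other arcs meet $U_v$, so $g$ is a function of $x_{vU_v}$. For every other $v\in C$, it is a function of $x_{C-v}$. Thus $g$ is admissible.

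Take (4) with $H=\emptyset$ and $\varepsilon=1$. Let $z^e$ equal $e_t$ on $Z_t$ and $0$ elsewhere. No complete set meets all three arcs, so this is a cube. Lemmas 7 and 8 give the required example.

*Necessity of (ii) and (iii).* Choose distinct points $t_u$, $u\in C$, in a finite field. Let $\Omega$ consist of the words $(f(t_u))_{u\in C}$ with $\deg f<r$. We use distributions supported on $\Omega\times\{0,1\}^{N-C}$ and proportional there to $2^{\chi}$, with $\chi$ chosen below. They are $r$-positive. The local property holds at every $u\in C$, since $x_{U_u}$ determines $f$. It holds at $u\notin C$ provided that $\chi$ either does not depend on $x_u$ or is a function of $x_{\bar u}$ on the support. Recall that $|U_u|<r$ for $u\notin C$.

Suppose $v\notin C$ and $a,b\in U_v$ are distinct and nonadjacent. Put
$$\chi=x_v\,\delta(x_a,1)\,\delta(x_b,1).$$
The distribution is locally Markov. By interpolation choose $h_1,h_2\in\Omega$ whose restrictions to $U_v$ are the indicators of $a$ and of $b$. Let $z^e_C=e_1h_1+e_2h_2$ and $z_v^e=e_3$, with zeros elsewhere. On a complete set not containing $v$, this does not depend on $e_3$. A complete set containing $v$ meets $C$ inside $U_v$ and omits $a$ or $b$, so there it does not depend on $e_1$ or on $e_2$. Lemma 8 applies.

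Finally, suppose (iii) fails for $vw$. On the $r$-dimensional vector space $\Omega$, let $L_U$ be the span of the coordinate functionals indexed by $U$. Its dimension is $|U|$ when $|U|\le r$. Therefore
$$\dim(L_{U_v}\cap L_{U_w})\ge|U_v|+|U_w|-r>|U_v\cap U_w|=\dim L_{U_v\cap U_w}.$$
So there are $\lambda\in L_{U_v}\cap L_{U_w}$ and $h\in\Omega$ such that $\lambda(h)=1$ and $h$ vanishes on $U_v\cap U_w$. Put
$$\chi=x_v\,x_w\,\delta(\lambda(x_C),1).$$
On the support this is a function of $x_{\bar v}$ and also a function of $x_{\bar w}$, so the distribution is locally Markov. Let $z^e_C=e_1h$, $z^e_v=e_2$ and $z^e_w=e_3$, with zeros elsewhere. A complete set containing both $v$ and $w$ meets $C$ only where $h$ vanishes. Hence this is a cube, and Lemma 8 applies again. Q.E.D.

**7. Remarks.** For $r=2$, conditions (ii) and (iii) hold automatically, so factorization depends only on the 2-core. In this case the unmodified polynomial codes are the orthogonal Latin squares over a finite field. Kahle, Rauh and Sullivant (2014) used orthogonal Latin squares to build tables with positive margins that admit no global Markov move. The additional feature of Lemma 6 is the set $\Omega_0$, whose words may differ in just the two ends of an edge.

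Proposition 1 holds for every complex, but Proposition 2 needs some hypothesis on $\mathcal D$. Let $G$ be the cycle $0,1,\dots,5$, and let $\mathcal D$ be generated by its edges and the set $\{0,2,4\}$. The core is the whole cycle, which does not belong to $\mathcal G_\square$. Nevertheless, every discrete, $\mathcal D$-positive, locally Markov system is globally Markov.

To see this, take any attainable values $x_1,x_2,x_3$. Choose $x_0$ and $x_4$ so that $(x_0,x_1,x_2)$ and $(x_2,x_3,x_4)$ have positive probability. Some configuration of positive probability extends $(x_0,x_2,x_4)$. By the local property, its coordinates $1$ and $3$ can be replaced by $x_1$ and $x_3$ without leaving the support. Thus the marginal on $\{1,2,3\}$ is positive. Adding this set and its subsets to $\mathcal D$ makes the core empty, and Proposition 1 gives the global property. We have not determined the implied independences for nonregular complexes in general.
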